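# The Least Bias of Entropy Estimators That Stay in Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy of a distribution on $m$ bins lies in $[0,\log m]$. We ask how small the worst-case bias of an estimator based on $N$ i.i.d. samples can be if the estimator must respect one or both endpoints. For nonnegative estimators and $m=o(N\log N)$, the least bias is asymptotic to $\beta(m-1)/(2N\log(m\log N))$, where $\beta\approx0.227$ is the constant governing best polynomial approximation of $x\log x$. For fixed $m$ this has order $1/(N\log\log N)$, whereas unconstrained estimators reach $1/N^2$.

For estimators with values in $[0,\log m]$, we find the order of the least bias for all $m=o(N\log N)$, and the leading constant when also $m\gg(\log\log N)^2$. The answer changes form at $m\approx(\log\log N)^2$ and again at $m\approx\log N$. In particular, on a fixed alphabet, no estimator that is admissible under squared error improves on the $1/N$ order of the worst-case bias of the plug-in estimator.

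## 1 Introduction

Paninski (2003) makes three observations about the bias of entropy estimators. No estimator is unbiased (his proposition 8). Polynomial approximation reduces the worst-case bias to $O(m/N^2)$ (section 6.1). An estimator that can leave $[0,\log m]$ is inadmissible (appendix A.1).

The last two observations pull against each other, because the estimator with bias $O(m/N^2)$ takes large values of both signs. How much of its advantage survives if we insist that an estimated entropy be a possible entropy, or merely that it not be negative?

The table gives the least worst-case bias as $N\to\infty$, for $2\le m=o(N\log N)$. Entries containing $\beta$ are exact up to a factor $1+o(1)$.

| Allowed values | Further condition | Least worst-case bias |
|---|---|---|
| $\mathbb R$ | none | $\beta(m-1)/N^2$ |
| $[0,\infty)$ | none | $\beta(m-1)/\big(N\log(m^2\log^2N)\big)$ |
| $[0,\log m]$ | $m=O((\log\log N)^2)$ | of order $\sqrt m/N$ |
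| $[0,\log m]$ | $(\log\log N)^2\ll m\le\log N$ | $\beta m/\big(N\log(m^2\log^2N)\big)$ |
| $[0,\log m]$ | $m\ge\log N$ | $\beta m/\big(N\log(m\log^3N)\big)$ |

The lower bounds cover all estimators with the indicated range. They assume neither symmetry, nor linearity in the histogram, nor any bound on the variance.

Section 2 fixes notation, and section 3 reviews earlier work. Section 4 treats nonnegative estimators, and section 5 adds the upper endpoint. Sections 6 and 7 give open questions and conclusions. Appendix A contains the unconstrained benchmark and a lower bound for mutual information. The longer proofs are in appendix B.

## 2 The Setup: Three Classes of Estimators

We observe $N$ independent draws from a distribution $p$ on $m\ge2$ bins, with counts $X_1,\dots,X_m$. Write
$$\phi(x)=-x\log x,\qquad h(x)=\phi(x)+\phi(1-x),\qquad H(p)=\sum_i\phi(p_i).$$
The plug-in estimator is $\hat H=\sum_i\phi(X_i/N)$. The binomial polynomials are $B_{j,N}(x)=\binom Njx^j(1-x)^{N-j}$. For an estimator $T$, put
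$$\operatorname{Bias}(T)=\sup_p|E_pT-H(p)|.$$
Let $\mathcal B_{\rm all}$, $\mathcal B_+$ and $\mathcal B_{\rm range}$ be the infima of $\operatorname{Bias}(T)$ over estimators with values in $\mathbb R$, $[0,\infty)$ and $[0,\log m]$, respectively. We allow randomized estimators, since averaging over the randomization preserves both mean and range.

Two quantities control the results:
$$L=\log(m\log N),\qquad L_*=\min\{L,\ \log(m^{1/2}\log^{3/2}N)\}.$$
We have $L/2\le L_*\le L$, and $L_*=L$ exactly when $m\le\log N$.

Limits are taken as $N\to\infty$ along any sequence $m=m_N$ satisfying the stated conditions, and error terms are uniform in $p$. The letters $c,C$ denote positive absolute constants. The constants in $O(\cdot)$ may depend on parameters declared fixed. We write $y_\pm=\max(\pm y,0)$, and $\|\cdot\|$ is the supremum norm.

## 3 Previous Work

**3.1 Bias Reduction.** The correction of Miller (1955) removes the $1/N$ term of the bias at each fixed $p$. Paninski (2003) showed that neither this correction nor the jackknife does so uniformly, and he recast bias as an error of polynomial approximation. Jiao, Han, and Weissman (2017) showed that any fixed number of bootstrap corrections also leaves a bias of order $1/N$ in estimating $\phi$. Schürmann (2004) examined the trade-off between bias and statistical error within a family of entropy estimators. Derumigny and Schmidt-Hieber (2023) give general lower bounds for such trade-offs.

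Valiant and Valiant (2011) showed that order $m/\log m$ samples are necessary and sufficient for constant accuracy. Jiao, Venkat, Han, and Weissman (2015) and Wu and Yang (2016) found the minimax root-mean-square error, of order $m/(N\log N)+(\log m)/\sqrt N$ for $m=O(N\log N)$. Clipping their estimators gives the order of our upper bounds when $m\ge\sqrt N\log^2N$. For small $m$, the variance term hides the bias entirely. To our knowledge, the leading constants of $\mathcal B_+$ and $\mathcal B_{\rm range}$, and their orders for small $m$, have not been determined before.

Like these authors, we use moment-matching priors, a method of Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011).

**3.2 Range Constraints.** Hoeffding (1984) studied when an unbiased multinomial estimator can preserve the range of its target. Jacob and Thiery (2015) studied the existence of nonnegative unbiased estimators. Both concern exact unbiasedness, which is impossible here.

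In approximation theory, $\mathcal B_+$ is the distance from $H$ to the polynomials with nonnegative coefficients in the degree-$N$ Bernstein basis. Lorentz (1963) studied this cone in one variable. Theorem 1 finds the asymptotic distance for entropy, with the dimension allowed to grow.

**3.3 Results from Approximation Theory.** Let $e_n(f)$ be the uniform distance on $[0,1]$ from $f$ to the polynomials of degree at most $n$.

**Theorem (Ibragimov, 1946).** *The limit $\beta=\lim n^2e_n(\phi)$ exists, and $0<\beta<\infty$.*

Jiao et al. (2015) state the result in this form and report $2\beta\approx0.453$. For $s>0$, let $\mathcal E_s=\{z\in\mathbb C:|z|+|1-z|\le\cosh s\}$.

**Theorem (Achieser, 1992, sections 94–95).** *If $f$ is analytic on $\mathcal E_s$, real on $[0,1]$, and $|f|\le1$ on $\mathcal E_s$, then $e_n(f)\le(8/\pi)e^{-ns}$.*

Since $|B_{j,N'}(z)|\le(|z|+|1-z|)^{N'}$ and $\cosh s\le e^{s^2/2}$, the choice $s=n/N$ gives
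$$e_n(B_{j,N'})\le3e^{-n^2/(2N)}\qquad(0\le j\le N'\le N).\tag{3.1}$$

We also use Chebyshev's alternation theorem and two other standard facts (DeVore & Lorentz, 1993).

- *Bernstein's inequality.* A polynomial of degree at most $n$ that is bounded by $1$ on $[0,1]$ is bounded by $e^{ns}$ on $\mathcal E_s$.
- *Duality.* Some signed measure on $[0,1]$ of total variation $2$ annihilates the polynomials of degree at most $n$ and integrates $\phi$ to $2e_n(\phi)$.

## 4 The Lower Endpoint: Nonnegative Estimators

**Theorem 1.** *If $m=o(N\log N)$, then*
$$\mathcal B_+=(1+o(1))\,\frac{\beta(m-1)}{2NL}.$$

Informally, a correction that reduces the bias per bin to $\beta/(2uN)$ must oscillate with amplitude about $e^u/N$. The hardest distributions have entropy about $m(\log N)/N$, which is all the room a nonnegative estimator has in which to oscillate. Equating the two gives $u=L$.

**4.1 The Lower Bound.** A nonnegative estimator may collect its whole mean from rare samples, so closeness in total variation is not enough. We need two priors under which every sample has almost the same probability.

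**Lemma 1.** *Fix $\delta>0$. Let $n\le N$ be integers with $u=n^2/(2N)\to\infty$. For large $N$ there are probability measures $\mu_\pm$ on $[0,1]$, with a common mean $\bar x=O(n^{-2})$, such that*
$$\int h\,d(\mu_+-\mu_-)\ge\frac{2\beta-\delta}{n^2}.$$
*The mixtures $q_\pm(j)=\int B_{j,N}\,d\mu_\pm$ are positive and satisfy*
$$\max_{0\le j\le N}\left|\log\frac{q_+(j)}{q_-(j)}\right|\le\gamma:=Cue^{-u}.$$
*If $n=N$, then $q_+=q_-$.*

The proof is in appendix B.2. We pass to $m$ bins by stick breaking (Connor & Mosimann, 1969). Draw $x_1,\dots,x_{m-1}$ independently from $\mu_+$, or independently from $\mu_-$, and set
$$p_i=x_i\prod_{k<i}(1-x_k)\quad(i<m),\qquad p_m=\prod_{k<m}(1-x_k).$$
Let $E_\pm$ denote expectation over both the prior and the data. The chain rule for entropy gives
$$E_\pm H=\sum_{i<m}(1-\bar x)^{i-1}\int h\,d\mu_\pm .$$
If $m=o(n^2)$, then $m\bar x\to0$. Using also $\int h\,d\mu_-\le h(\bar x)$, we get
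$$E_+H-E_-H\ge(2\beta-\delta-o(1))\frac{m-1}{n^2},\qquad E_-H=O\!\left(\frac{m\log N}{n^2}\right).\tag{4.1}$$

The data can be generated from an $N\times(m-1)$ array of coins, in which the coins of column $i$ have head probability $x_i$. Each row reports the position of its first head, or $m$ if it has none. Under either prior the columns are i.i.d., and a particular column with $j$ heads has probability $q_\pm(j)/\binom Nj$. The log-likelihood ratio of the array is therefore a sum of $m-1$ independent terms in $[-\gamma,\gamma]$.

Suppose that $n=o(N)$ and that an estimator satisfies
$$E_+T\le e^tE_-T+N^{-2},\qquad 0\le t=o(1/\log N).\tag{4.2}$$
Then $(1+e^t)\operatorname{Bias}(T)\ge E_+H-e^tE_-H-N^{-2}$, and equation 4.1 gives
$$\operatorname{Bias}(T)\ge(\beta-\delta/2-o(1))\frac{m-1}{n^2}.\tag{4.3}$$

Now take $n=\lceil\sqrt{2(1+\delta)NL}\,\rceil$. The hypothesis $m=o(N\log N)$ implies $m=o(NL)$, so $m=o(n^2)$. Also $m\gamma\log N=Cue^{L-u}\to0$. Every $T\ge0$ therefore satisfies condition 4.2 with $t=m\gamma$. Letting $\delta\downarrow0$ proves the lower bound in theorem 1.

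**4.2 The Upper Bound.** We start with additive corrections whose amplitude matches lemma 1 in the exponent.

**Lemma 2.** *(a) For large $N$ and $2\le u\le\sqrt N$, there is a function $b$ on $\{0,\dots,N\}$ with $\|b\|\le C\sqrt u\,e^u$ such that*
$$T_u=\hat H+\frac1N\sum_ib(X_i)\quad\text{satisfies}\quad\operatorname{Bias}(T_u)\le(\beta+o(1))\frac{m-1}{2uN},$$
*uniformly in $m$ and $u$. Moreover, $T_u\ge0$ when all observations fall in one bin.*

*(b) For $X$ Poisson with mean $\lambda$, let $d(\lambda)=\phi(\lambda)-E\phi(X)$. For each $u\ge2$ there is a function $b_u$ on the nonnegative integers with $\|b_u\|\le C\sqrt u\,e^u$ and*
$$|Eb_u(X)-d(\lambda)|\le\beta/(2u)\qquad\text{for all }\lambda\ge0.$$

For very small $m$, the estimator $T_u$ with $u$ slightly below $L$ is already nonnegative. For larger $m$, the sum of the corrections can overwhelm $\hat H$. We then set aside an amount $A$ from a preliminary estimate and make the replacement
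$$A+\sum_i\Delta(X_i)\quad\longrightarrow\quad A\prod_i\left(1+\frac{\Delta(X_i)}A\right).$$
For independent counts the two sides have the same mean to first order. The product is nonnegative as soon as each single correction is at most $A$ in size, which gains a factor $m$ in amplitude. Products serve a related purpose in Monte Carlo estimation of exponentials (Beskos, Papaspiliopoulos, Roberts, & Fearnhead, 2006).

**Proposition 1.** *Let $m=o(N\log N)$, let $\ell$ be either $L$ or $L_*$, and fix $0<\delta<1/4$. There is an estimator $T\ge0$ with*
$$\operatorname{Bias}(T)\le\frac{(\beta+o(1))(m-1)}{2(1-3\delta)N\ell}.$$
*If $\ell=L_*$ and $m=O(N^{1/10})$, it also satisfies, for every fixed $a>0$,*
$$E_p\big(T-H(p)-a/m\big)_+=o(1/N).\tag{4.4}$$

Lemma 2 and proposition 1 are proved in appendixes B.3 and B.4. Taking $\ell=L$ and $\delta\downarrow0$ completes the proof of theorem 1.

## 5 Both Endpoints: Estimators in $[0,\log m]$

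**Theorem 2.** *(a) If $m=O((\log\log N)^2)$, then $\mathcal B_{\rm range}$ has exact order $\sqrt m/N$.*

*(b) If $m/(\log\log N)^2\to\infty$ and $m=o(N\log N)$, then*
$$\mathcal B_{\rm range}=(1+o(1))\,\frac{\beta m}{2NL_*}.$$

The upper endpoint has two effects. It forces a bias near the uniform distribution, which dominates in part (a). It also limits how much an estimator can collect from rare samples, which replaces $L$ by $L_*$ in part (b).

**5.1 The Lower Bounds.** The following result, proved in appendix B.5, gives the lower bound in part (a).

**Proposition 2.** *If $2\le m\le N^2/16$, every estimator $T\le\log m$ has $\operatorname{Bias}(T)\ge c\sqrt m/N$.*

For part (b), theorem 1 already covers $m\le\log N$. For $m>\log N$, use the priors of section 4.1 with $n=\lceil\sqrt{2(1+\delta)NL_*}\,\rceil$. Then $m=o(n^2)$ and $\gamma\sqrt m\log^{3/2}N\to0$.

We argue as in the composition theorem of Dwork, Rothblum, and Vadhan (2010). Under $E_+$, each term of the log-likelihood ratio has mean at most
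$$\sum_j(q_+(j)-q_-(j))\log\frac{q_+(j)}{q_-(j)}\le\gamma(e^\gamma-1)\le2\gamma^2.$$
By Hoeffding's inequality, their sum exceeds
$$t=2m\gamma^2+\gamma\sqrt{6m\log N}=o(1/\log N)$$
with probability at most $N^{-3}$. Hence $0\le T\le\log m$ implies $E_+T\le e^tE_-T+N^{-3}\log m$. Condition 4.2 holds, and equation 4.3 gives the bound as $\delta\downarrow0$.

**5.2 The Upper Bounds.** Let $[T]$ denote $T$ clipped to $[0,\log m]$. The next lemma, proved in appendix B.6, shows that the $N^{-1/2}$ fluctuations of $\hat H$ do not enter the cost of clipping.

**Lemma 3.** *If $T=\hat H+N^{-1}\sum_ib(X_i)$, then for every $p$,*
$$|E_p[T]-H(p)|\le|E_pT-H(p)|+C\sqrt m\,(1+\|b\|)/N.$$

*The case $m>N^{1/10}$.* Here $2L_*=(1+o(1))\log m$. Take $u=(\frac12-\delta)\log m$. By lemmas 2 and 3,
$$\operatorname{Bias}([T_u])\le\frac{(\beta+o(1))m}{(1-2\delta)N\log m}+\frac{m^{1-\delta+o(1)}}N,$$
and we let $\delta\downarrow0$.

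*The case $m\le N^{1/10}$.* Reserve $\lceil\sqrt N\rceil$ observations as a pilot sample, and compute the estimate from the other $N'$. If every pilot frequency is at least $1/(2m)$, report $[\hat H+(m-1)/(2N')]$. Otherwise report $[T]$, with $T$ from proposition 1 for $\ell=L_*$.

Let $\omega(y)=y\log y-y+1\ge0$. For all $y\ge0$ we have $|\omega(y)-(y-1)^2/2|\le C|y-1|^3$. If $\min_ip_i\ge1/(4m)$, it follows that
$$H-E\hat H=\sum_ip_i\,E\,\omega\!\left(\frac{X_i}{N'p_i}\right)=\frac{m-1}{2N'}+O\big((m/N)^{3/2}\big).$$
By lemma 3, the first branch then has bias $O(\sqrt m/N)$.

If $\min_ip_i\le3/(4m)$, then
$$\log m-H(p)=\frac1m\sum_i\omega(mp_i)\ge\frac{\omega(3/4)}m.$$
By equation 4.4, clipping then changes the mean of the second branch by $o(1/N)$.

By Chernoff's bound, the pilot selects a branch whose condition on $p$ fails with probability at most $me^{-c\sqrt N/m}$. The pilot is independent of both branches, and both lie in $[0,\log m]$. Therefore
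$$\mathcal B_{\rm range}\le\frac{(\beta+o(1))(m-1)}{2(1-3\delta)NL_*}+O\!\left(\frac{\sqrt m}N\right).$$
In part (a), $m/L_*=O(\sqrt m)$. In part (b), $\sqrt m=o(m/L_*)$. This proves theorem 2.

## 6 Directions for Future Work

We have not found the constant in theorem 2(a), and our theorems do not cover $m$ comparable to $N\log N$. For mutual information we prove only the lower bound in appendix A.2. We also do not know whether admissible estimators, which form a smaller class than those with values in $[0,\log m]$, attain the bound of theorem 2(b).

## 7 Conclusions

- On a fixed alphabet, the least bias has order $1/N^2$ without constraints, $1/(N\log\log N)$ under nonnegativity, and $1/N$ within $[0,\log m]$. Any method with uniform bias $o(1/N)$ must sometimes report an impossible entropy, and so is inadmissible under squared error.
- When $m=o(N\log N)$ and $\log m/\log\log N\to\infty$, imposing the upper endpoint asymptotically doubles the least bias of a nonnegative estimator.
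- These are asymptotic statements about bias alone. The product estimator shows that the lower bounds are sharp, but we make no claim about its mean-square error.

## Appendix A: Additional Results

**A.1 Unconstrained Estimators.** The same tools show that Paninski's $O(m/N^2)$ is optimal, even among nonlinear estimators. A related result of Bun, Kothari, and Thaler (2018) gives a degree lower bound of $\sqrt m$, up to logarithms, for constant-error approximation of entropy in the query model.

**Proposition 3.** *If $m=o(N^2)$, then $\mathcal B_{\rm all}=(\beta+o(1))(m-1)/N^2$.*

**Proof.** Take $n=N$ in section 4.1. Then $E_+T=E_-T$ for every $T$, so equation 4.1 gives the lower bound. For the upper bound, take the polynomial $P$ of appendix B.1 with $n=N$, and write $P=\sum_ja_jB_{j,N}$. The estimator $\sum_ia_{X_i}$ has mean $\sum_iP(p_i)$, so equation B.3 applies. ∎

**A.2 Mutual Information.**

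**Proposition 4.** *Let $m_1,m_2\ge2$ and $m_1m_2\le N^2/16$. Every nonnegative estimator of mutual information on an $m_1\times m_2$ table has worst-case bias at least $c\sqrt{m_1m_2}/N$.*

The proof is in appendix B.5. On a fixed table, the plug-in estimator is thus of optimal order among nonnegative estimators.

## Appendix B: Proofs

**B.1 Localized Polynomials.** With $x=\sin^2\theta$, define the Fejér polynomial
$$F_k(x)=\left(\frac{\sin k\theta}{k\sin\theta}\right)^2=\frac1{k^2}\sum_{i,j=1}^k\cos 2(i-j)\theta .$$
It has degree $k-1$ in $x$. We have $F_k(0)=1$, and $F_k(1)=0$ for even $k$. The two formulas, with $|\sin j\theta|\le|j\sin\theta|$, give
$$0\le F_k(x)\le\min\{1,1/(k^2x)\},\qquad1-F_k(x)\le k^2x.\tag{B.1}$$

For large $n$, put $r=\lfloor n/4\rfloor$ and
$$Q(x)=\phi(x)+\int_x^1(1-x/t)F_r(t)^2\,dt.$$
Since $Q''=(F_r^2-1)/x$, the function $Q$ is a polynomial of degree at most $n/2$. Also $Q(1)=0$ and $0\le Q-\phi\le1/(r^4x)$. Hence, for every $k$,
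$$\|(1-F_k)(Q-\phi)\|\le Ck^2/n^4.\tag{B.2}$$

Now take $k=2\lceil\sqrt n\rceil$. Let $P^*$ be the best approximant of $\phi$ of degree at most $D=n-k$, and set
$$P=F_kP^*+(1-F_k)Q.$$
Then $\deg P\le n$, and $|P-\phi|\le F_k\,e_D(\phi)+O(n^{-3})$. Some $p_i$ is at least $1/m$, so $\sum_iF_k(p_i)\le m-1+m/k^2$. Thus, uniformly in $m$ and $p$,
$$\|P-\phi\|\le\frac{\beta+o(1)}{n^2},\qquad\Big|\sum_iP(p_i)-H(p)\Big|\le(\beta+o(1))\frac{m-1}{n^2}.\tag{B.3}$$

Finally, $P(1)=0$ and $P(0)=P^*(0)>0$. To see the inequality, note that by alternation $P^*$ interpolates $\phi$ at $D+1$ points $t_j\in(0,1)$. For some $\zeta\in(0,1)$, therefore,
$$\phi(0)-P^*(0)=\frac{\phi^{(D+1)}(\zeta)}{(D+1)!}\prod_j(-t_j).$$
The right side is negative because $\phi^{(D+1)}$ has sign $(-1)^D$.

**B.2 Proof of Lemma 1.** Fix a small $\varepsilon>0$, and now let $k=\lceil\varepsilon n\rceil$. Let $\nu_0$ be the dual measure of section 3.3 for degree $n+4k$, and put $\nu=F_k^4\nu_0$. Then $\nu$ annihilates the polynomials of degree at most $n+4$. By equation B.1,
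$$\int d|\nu|\le2,\qquad\int x\,d|\nu|\le2k^{-2},\qquad\int x^4\,d|\nu|\le2k^{-8}.$$

*Separation.* Using $1-F_k^4\le4(1-F_k)$ and equation B.2,
$$\int\phi\,d\nu=\int F_k^4(\phi-Q)\,d\nu_0\ge2e_{n+4k}(\phi)-\frac{Ck^2}{n^4}\ge\frac{2\beta-C\varepsilon}{n^2}.$$
Write $\phi(1-x)=xf(x)$, where $f$ is continuous on $[0,1]$. By the Weierstrass theorem,
$$\Big|\int\phi(1-x)\,d\nu\Big|\le2k^{-2}e_n(f)=o(n^{-2}).$$
For $\varepsilon$ small enough, then, $\int h\,d\nu\ge(2\beta-\delta/2)/n^2$.

*Decay.* For $j\le3$, equation 3.1 gives $|\int B_{j,N}\,d\nu|\le6e^{-u}$. For $j\ge4$, use the identity
$$\binom j4B_{j,N}(x)=\binom N4x^4B_{j-4,N-4}(x).$$
Subtracting from $B_{j-4,N-4}$ its best approximant of degree $n$ does not change the $\nu$-integral of the right side. That integral is therefore at most $6N^4k^{-8}e^{-u}$ in absolute value. Since $k^2\ge N$ eventually,
$$\Big|\int B_{j,N}\,d\nu\Big|\le Ce^{-u}(j+2)^{-4}\qquad(0\le j\le N).\tag{B.4}$$

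*A common component.* Let $\xi$ be the probability measure on $[0,1]$ with density proportional to $(1+Nx)^{-4}$. Its mean is $O(1/N)$, and its density is at least $3N(1+Nx)^{-4}$. The function $(N+1)B_{j,N}$ is a probability density with mean $(j+1)/(N+2)$. Jensen's inequality therefore gives
$$\int B_{j,N}\,d\xi\ge(j+2)^{-4}.$$

The positive and negative parts $\nu_\pm$ of $\nu$ have the same mass $w\le1$ and the same first moment. Let $\delta_0$ be the unit mass at $0$, and define
$$\mu_\pm=(1-1/u)\big(\nu_\pm+(1-w)\delta_0\big)+\xi/u.$$
Their common mean is $O(k^{-2}+1/(uN))=O(n^{-2})$. The required separation holds because $u\to\infty$. Both $q_+(j)$ and $q_-(j)$ are at least $(j+2)^{-4}/u$, so equation B.4 bounds the logarithm of their ratio by $Cue^{-u}$. If $n=N$, then $\nu$ annihilates every $B_{j,N}$. ∎

**B.3 Proof of Lemma 2.** Let $n=\lceil\sqrt{2uN}\rceil$. We first show that if $R=\sum_jr_jB_{j,N}$ has degree at most $n$, then
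$$\max_j|r_j|\le C\sqrt u\,e^u\,\|R\|.\tag{B.5}$$

Assume $\|R\|=1$. The coefficients $r_0=R(0)$ and $r_N=R(1)$ need no argument. For $0<j<N$, put $q=j/N$, $w=1-q+qe^{it}$ and $z=qe^{it}/w$. Expanding $w^NR(z)$ in powers of $e^{it}$ gives
$$r_jB_{j,N}(q)=\frac1{2\pi}\int_{-\pi}^{\pi}w^NR(z)e^{-ijt}\,dt.$$
Define $s\ge0$ by $\cosh s=|z|+|1-z|=1/|w|$, and let $N_1=N(1-1/u)$. Bernstein's inequality gives
$$|w^NR(z)|\le|w|^{N/u}\exp(ns-N_1\log\cosh s).$$
For $2\le u\le\sqrt N$ and large $N$,
$$\sup_{s\ge0}(ns-N_1\log\cosh s)=N_1\sum_{l\ge1}\frac{(n/N_1)^{2l}}{2l(2l-1)}\le\frac{n^2}{2N_1}+\frac{n^4}{N_1^3}\le u+C.$$
Since $|w|^2=1-4q(1-q)\sin^2(t/2)$, the average of $|w|^{N/u}$ over $t$ is at most $C\sqrt{u/(Nq(1-q))}$. Stirling's formula gives $B_{j,N}(q)\ge c/\sqrt{Nq(1-q)}$. This proves equation B.5.

*Part (a).* Write the polynomial of appendix B.1 as $P=\sum_ja_jB_{j,N}$, and put $b(j)=N(a_j-\phi(j/N))$. Then $T_u=\sum_ia_{X_i}$ has mean $\sum_iP(p_i)$, and equation B.3 bounds its bias. When one bin holds every observation, $T_u=P(1)+(m-1)P(0)\ge0$.

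To bound $b$, consider the Bernstein operator $B_Nf=\sum_jf(j/N)B_{j,N}$. It does not increase degrees or supremum norms. The inequalities $y-1\le y\log y\le y(y-1)$, applied to $y=X/(Nx)$ with $X$ binomial$(N,x)$, give $0\le\phi-B_N\phi\le1/N$. So $R=P-B_NP$ has degree at most $n$, and
$$\|R\|\le2\|P-\phi\|+1/N\le C/N.$$
Its coefficients are $a_j-P(j/N)$. Equations B.5 and B.3 now give $\|b\|\le C\sqrt u\,e^u$.

*Part (b).* Fix $u$, and let $b^{(N)}$ be the function just constructed. For $X$ binomial$(N,\lambda/N)$, the first bound in equation B.3 reads
$$\big|E\phi(X)+Eb^{(N)}(X)-\phi(\lambda)\big|\le(\beta+o(1))/(2u),$$
because the terms in $\log N$ cancel. The $b^{(N)}$ are uniformly bounded, so a subsequence converges pointwise to some $b_u$. For each $\lambda$, the binomial laws converge in total variation to the Poisson law and have bounded fourth moments. We may therefore pass to the limit. ∎

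**B.4 Proof of Proposition 1.** Put $u=(1-\delta)\ell$. We will use the following fact:
$$\text{a sample of size }S\text{ occupying }k\text{ bins has }S\hat H\ge(k-1)\log S.\tag{B.6}$$
Indeed, by concavity the minimum occurs at the counts $(1,\dots,1,S-k+1)$.

*Few bins.* Suppose that $m\le L^{10}$, and take $T=T_u$. For large $N$,
$$m\|b\|\le CL^{11}e^{(1-\delta)L}\le e^L/m=\log N.$$
By equation B.6, $T\ge0$ whenever two or more bins are occupied. Lemma 2(a) covers the remaining samples and bounds the bias.

*Many bins: the construction.* Now suppose that $m>L^{10}$. Set
$$M=(1-2\delta)N,\qquad v=\tfrac14\log m,\qquad\kappa=\frac m{L\log^2L},\qquad A=\frac{\kappa\log N}4,\qquad\Delta=b_u-b_v.$$
For large $N$ we have $\kappa\ge L^8$, $\|b_v\|\le m^{0.3}$ and $\|\Delta\|\le2e^{(1-\delta/2)\ell}$. Since $A=e^L/(4L\log^2L)$,
$$\|\Delta\|/A=o(e^{\ell-L})=o(1).\tag{B.7}$$

For the moment, let $X_i$ and $Y_i$ be independent Poisson counts with means $\lambda_i=Mp_i$ and $\delta\lambda_i$. Define
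$$U=\sum_i\phi(X_i)-\phi\Big(\sum_iX_i\Big),\qquad Z=\sum_ib_v(X_i),\qquad\Pi=\prod_i\Big(1+\frac{\Delta(X_i)}A\Big).$$
Here $U$ is the size of the $X$-sample times its plug-in entropy, so $U\ge0$. Also $\Pi\ge0$ by equation B.7. Our nonnegative statistic is
$$G=\begin{cases}U&\text{if fewer than }4\kappa\text{ of the }Y_i\text{ are positive},\\(U+Z-A)_++A\Pi&\text{otherwise.}\end{cases}$$
Let $K=\sum_i(1-e^{-\lambda_i})$ be the expected number of positive $X_i$.

*The first branch.* We have
$$EU=MH(p)-\sum_id(\lambda_i)+d(M).$$
Concavity of $\phi$, and Jensen's inequality applied to $d(\lambda)=\lambda E\log((X+1)/\lambda)$, give
$$0\le d(\lambda)\le\lambda\log(1+1/\lambda)\le1.$$
In particular, $d(\lambda)\le Cy\log(e/y)$ with $y=1-e^{-\lambda}$. By concavity, $\sum_id(\lambda_i)\le CK\log(em/K)$. Thus $|EU-MH|\le m+1$ always. When $K\le8\kappa/\delta$, this improves to $O(\kappa\log L)=o(m/L)$.

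*The second branch.* Its mean minus $MH(p)$ equals
$$\sum_i\big(Eb_u(X_i)-d(\lambda_i)\big)+d(M)+E(U+Z-A)_-+A\Big(E\Pi-1-\sum_i\frac{E\Delta(X_i)}A\Big).\tag{B.8}$$
The first two terms total at most $m\beta/(2u)+1$ in absolute value.

For the last term, let $\sigma=\sum_i|E\Delta(X_i)|/A$. Lemma 2(b) gives $|E\Delta(X_i)|\le C/\log m$ for any Poisson mean. Both $L/\log m$ and $\log L$ are $O(\log\log N)$, so
$$\sigma\le\frac{Cm}{A\log m}=o(1),\qquad A\sigma^2=O\!\left(\frac mL\cdot\frac{(\log\log N)^4}{\log N}\right)=o(m/L).$$
By independence, $E\Pi=\prod_i(1+E\Delta(X_i)/A)$. The last term is therefore at most $A(e^\sigma-1-\sigma)=o(m/L)$ in absolute value.

For the third term, note that $EZ\ge-Cm/\log m\ge-A$ and that $Z$ has standard deviation at most $m^{0.8}=o(m/L)$. Hence
$$E(U+Z-A)_-\le E(U-2A)_-+E(Z+A)_-\le2A\Pr(U<2A)+o(m/L).$$
By equation B.6, $U\ge2A$ if at least $\kappa+1$ of the $X_i$ are positive and $\sum_iX_i\ge\sqrt N$. When $K\ge2\kappa$, Chernoff's bound gives $\Pr(U<2A)\le e^{-c\kappa}+e^{-cN}$.

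So expression B.8 is always $O(e^L)$. When $K\ge2\kappa$, its absolute value is at most $m\beta/(2u)+o(m/L)$.

*Choosing the branch.* The number of positive $Y_i$ is a sum of independent indicators, with mean in $[\delta K,K]$. The first branch therefore has probability at most $e^{-c\kappa}$ when $K>8\kappa/\delta$. The same bound holds for the second branch when $K<2\kappa$. Since $Y$ is independent of $X$ and $e^{L-c\kappa}\to0$,
$$|EG-MH(p)|\le m\beta/(2u)+o(m/L).\tag{B.9}$$

*Returning to $N$ samples.* The total $S=\sum_i(X_i+Y_i)$ is Poisson with mean $M'\le(1-\delta)N$. Define
$$T=G\,1\{S\le N\}/M.$$
This can be computed from $N$ observations. Draw $S$, and if $S\le N$, assign each of the first $S$ observations independently to $X$ or $Y$ with odds $1:\delta$.

Let $\tau=1/(1-\delta)$, and let $E_\tau$ denote expectation with all Poisson means multiplied by $\tau$. The bound on $\sigma$ still applies, so
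$$E_\tau G\le\tau M\log m+m^{1.3}+2A\le N^2.$$
Because $G\ge0$,
$$E\big(G\,1\{S>N\}\big)\le\tau^{-N}E(G\tau^S)=\tau^{-N}e^{(\tau-1)M'}E_\tau G\le\big((1-\delta)e^\delta\big)^NN^2.$$
This is exponentially small. Equation B.9 now gives the bias bound, since $m\to\infty$ and $uM\ge(1-3\delta)N\ell$.

*The upper tail.* Let $\ell=L_*$ and $m=O(N^{1/10})$. In both constructions $T\le T_0+R$, where $0\le T_0\le2\log m$ and $R\ge0$:

- With few bins, take $T_0=\hat H$ and $R=(\log N)/N$.
- With many bins, take $T_0=1\{S\le N\}U/M$ and $R=(|Z|+A\Pi)/M$.

Outside an event of probability at most $2me^{-cN^{1/3}}$, every normalized count ($X_i/N$ or $X_i/M$, respectively) is within $N^{-1/3}$ of $p_i$. Note that $U/M=\sum_i\phi(X_i/M)-\phi(\sum_iX_i/M)$. Outside that event, therefore,
$$T_0\le H(p)+O(mN^{-1/3}\log N)=H(p)+o(1/m).$$

With many bins, equation B.7 and $e^{L_*-L}\le\sqrt{(\log N)/m}$ give
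$$E\Pi^2\le\exp\big(2\sigma+m\|\Delta\|^2/A^2\big)=N^{o(1)}.$$
Thus $ER^2\le m^3N^{-2+o(1)}$ in both constructions. It follows that
$$E\big(R-a/(2m)\big)_+\le(2m/a)ER^2=o(1/N),$$
which proves equation 4.4. ∎

**B.5 Proof of Propositions 2 and 4.** We use the perturbations of Paninski (2008). Put $\varepsilon^2=\sqrt m/N\le1/4$, and form $\lfloor m/2\rfloor$ disjoint pairs of bins. For independent uniform signs $\sigma_i$, let $p^\sigma$ give the $i$th pair the masses $(1\pm\varepsilon\sigma_i)/m$. An unpaired bin receives $1/m$.

Write $D(p)=\log m-H(p)$, so that $D(p^\sigma)\ge c\varepsilon^2$. The statistic $W=\log m-T$ is nonnegative and estimates $D$ with worst-case bias $\eta=\operatorname{Bias}(T)$.

Let $E_0$ denote expectation under the uniform distribution, so $E_0W\le\eta$. For observations $y_1,\dots,y_N$, the likelihood ratio of the mixture is
$$\Lambda=E_\sigma\prod_{t=1}^N\big(m\,p^\sigma(y_t)\big),$$
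and $E_0(W\Lambda)\ge c\varepsilon^2-\eta$.

For an independent copy $\tau$ of $\sigma$, put
$$z_{\sigma\tau}=m\sum_yp^\sigma(y)p^\tau(y)=1+\frac{2\varepsilon^2}m\sum_i\sigma_i\tau_i,\qquad q^{\sigma\tau}(y)=\frac{m\,p^\sigma(y)p^\tau(y)}{z_{\sigma\tau}}.$$
Then $q^{\sigma\tau}$ is a distribution with $|mq^{\sigma\tau}(y)-1|\le C\varepsilon$, so $D(q^{\sigma\tau})\le C\varepsilon^2$. Also $Ez_{\sigma\tau}^N\le\exp(N^2\varepsilon^4/m)=e$. Therefore
$$E_0(W\Lambda^2)=E_{\sigma,\tau}\big(z_{\sigma\tau}^N\,E_{q^{\sigma\tau}}W\big)\le C(\varepsilon^2+\eta).$$
Since $W\ge0$, the Cauchy–Schwarz inequality gives
$$(c\varepsilon^2-\eta)_+^2\le E_0W\cdot E_0(W\Lambda^2)\le C\eta(\varepsilon^2+\eta).$$
Hence $\eta/\varepsilon^2$ is bounded below by a positive absolute constant. This is proposition 2.

For proposition 4, let $m=m_1m_2$, and let $W$ be the given estimator of the mutual information $I$. Replace the pairs by $\lfloor m_1/2\rfloor\lfloor m_2/2\rfloor$ disjoint $2\times2$ blocks, each perturbed by $\pm\varepsilon\sigma_i/m$ in a checkerboard pattern. The marginals stay uniform, so $I(p^\sigma)=D(p^\sigma)\ge c\varepsilon^2$. For every $q$ we have $0\le I(q)\le D(q)$. Now $z_{\sigma\tau}=1+(4\varepsilon^2/m)\sum_i\sigma_i\tau_i$, so $Ez_{\sigma\tau}^N\le e^2$. The last two displays hold as before. ∎

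**B.6 Proof of Lemma 3.** We first show that multinomial counts satisfy
$$\operatorname{Var}\sum_if_i(X_i)\le2\sum_i\operatorname{Var}f_i(X_i)\tag{B.10}$$
for arbitrary functions $f_i$. Carlen, Lieb, and Loss (2006) prove a related inequality for random permutations.

Discard the bins with $p_i\in\{0,1\}$. Let $\chi_{it}$ be the standardized indicator that observation $t$ falls in bin $i$, and let $\rho$ be the correlation matrix of $(\chi_{i1})_i$. For any numbers $a_i$ and a single observation $y$,
$$\operatorname{Var}(a_y)=\sum_{i<j}p_ip_j(a_i-a_j)^2\le2\sum_ia_i^2p_i(1-p_i).$$
So $2\,\mathrm{Id}-\rho$ is positive semidefinite. By the Schur product theorem, so is $2\,\mathrm{Id}-(\rho_{ij}^k)_{i,j}$ for every $k\ge1$.

Expand $f_i(X_i)-Ef_i(X_i)=\sum_Ja_{iJ}\prod_{t\in J}\chi_{it}$ over nonempty sets $J$ of observations. Terms with different $J$ are orthogonal. The left side of equation B.10 is therefore
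$$\sum_J\sum_{i,j}a_{iJ}a_{jJ}\rho_{ij}^{|J|}\le2\sum_{i,J}a_{iJ}^2,$$
which proves the inequality.

With $\omega$ as in section 5.2, define
$$Z=\frac1N\sum_ib(X_i),\qquad V=\sum_{i:p_i>0}p_i\,\omega\Big(\frac{X_i}{Np_i}\Big),\qquad\Gamma=\frac1N\sum_{i:p_i>0}X_i\log(mp_i).$$
The local expansion of Paninski (2003, equation 4.1) gives
$$T-\log m=Z-V-\Gamma,\qquad\eta:=E_pT-H(p)=E(Z-V).$$

By Chernoff's bound, each term of $NV$ exceeds $t$ with probability at most $2e^{-t}$, so it has second moment at most $4$. Equation B.10 yields $\operatorname{Var}V\le8m/N^2$, an order also obtained by Mardia, Jiao, Tánczos, Nowak, and Weissman (2020). It likewise yields $\operatorname{Var}Z\le2m\|b\|^2/N^2$. Thus $Z$ and $Z-V$ both have standard deviation at most
$$s=C\sqrt m\,(1+\|b\|)/N.$$
Finally, $Ee^{-N\Gamma}\le1$, so $E\Gamma_-\le1/N$.

Since $T\ge Z$ and $EZ\ge\eta$, we have $ET_-\le\eta_-+s$. The expansion gives $E(T-\log m)_+\le\eta_++s+1/N$. Substituting into $[T]=T+T_--(T-\log m)_+$, we obtain
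$$-\eta_--s-1/N\le E_p[T]-H(p)\le\eta_++s.\qquad∎$$
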